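# The Price of Visualizing Grassmannians in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grassmannian, Poincaré Disk, t-SNE, KL-Divergence, Isoperimetry, Curse of Dimensionality.

**Abstract:** This paper determines how well a two-dimensional neighbor embedding can fit uniformly distributed data on a Grassmannian of dimension $d$. For small bandwidths, the optimal KL-divergence is $\frac32 d\log d+O(d)$ for the GrassCaré embedding on the Poincaré disk, and $\frac12 d\log d+O(d)$ for t-SNE. The second value cannot be improved by any complete Riemannian metric on the plane combined with any decreasing kernel. Both laws hold on every closed submanifold of dimension $d$, with absolute constants. On Grassmannians we also cover larger bandwidths. There the best embedding beats a picture with all points at one location by only $\Theta(\lambda^{2/3})$ for GrassCaré and $\Theta(\lambda^2)$ for t-SNE, where $\lambda$ is comparable to the $d$-th root of the ratio of sample size to perplexity.

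## 1 INTRODUCTION

Collections of subspaces arise in clustering, tracking and matrix completion. They live on the Grassmannian $\mathbb G(m,r)$ of $r$-dimensional subspaces of $\mathbb R^m$, a manifold of dimension $d=r(m-r)$. To display them, Li and Pimentel-Alarcón (2023) introduced *GrassCaré*, which moves symmetric Stochastic Neighbor Embedding (SNE) from the Euclidean plane to the Poincaré disk $\mathbb D$. Their work raises two questions. How small can the Kullback-Leibler (KL) divergence of such a picture be? And does negative curvature allow a better fit than the flat plane?

We answer both for data spread uniformly over a manifold. The answer depends on a resolution parameter $\lambda$, which is inversely proportional to the bandwidth. The *gain* of a picture is the amount by which its divergence improves on the *blank* picture, in which all points coincide. The blank picture has divergence $d\log\lambda+O(d)$.

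| Method | Threshold | Optimal gain below it | Optimal divergence above it |
|---|---|---|---|
| GrassCaré | $\lambda=d^{3/2}$ | $\Theta(\lambda^{2/3})$ | $\frac32 d\log d+O(d)$ |
| t-SNE | $\lambda=d^{1/2}$ | $\Theta(\lambda^{2})$ | $\frac12 d\log d+O(d)$ |
| Best metric and kernel on the plane | $\lambda=d^{1/2}$ | $\Theta(\lambda^{2})$ | $\frac12 d\log d+O(d)$ |

By comparison, Euclidean SNE gains at most $2\log\lambda+O(1)$, so its divergence is unbounded in $\lambda$ when $d\ge3$. Curvature therefore repairs the Gaussian kernel, by making the optimal divergence bounded. It does not beat the heavy tail of t-SNE: for large $d$, GrassCaré pays three times as much.

The exponents have a simple origin. A picture gains $b$ by resolving the data into cells of mass $e^{-b}$. For $b\le d$, isoperimetry forces a fraction of about $\sqrt b/\lambda$ of the neighboring pairs to cross between cells. Each crossing costs about $b$ under the t-SNE kernel and about $b^2$ under the GrassCaré kernel. Balancing cost against gain gives $b\approx\lambda^2$ and $b\approx\lambda^{2/3}$. Most of the work lies in proving that no other kind of picture does better.

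**Paper Organization.** Section 2 describes consequences of the results, and Section 3 reviews earlier work. Section 4 defines the problem and a layout that attains our bounds. Section 5 states and proves the theorems. Section 6 discusses their scope. The Appendix contains the geometric estimates and the extension to general manifolds.

## 2 APPLICATIONS

**Choosing a Kernel.** The factor of three is caused by the kernel. If $\exp(-d_{\mathbb D}^2/\beta)$ is replaced by $1/\cosh d_{\mathbb D}$, the Poincaré disk attains the optimal rate.

**Reading a Reported Loss.** At small bandwidths, the leading term of the optimal divergence depends only on the intrinsic dimension. A large loss need not mean that the optimizer has failed.

**Subspace Clustering.** Our nearly optimal layout cuts a sample that has no clusters into separate clumps. A clumped picture with nearly optimal loss is therefore not, by itself, evidence of clusters.

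**Sample Size.** In the regime of Theorem 1, no planar method gains more than $O(N^{2/d})$ from $N$ subspaces. For large $d$, removing a fixed fraction of the blank divergence takes at least $d^{d/2}$ subspaces, and at least $d^{3d/2}$ with GrassCaré.

## 3 PRIOR WORK

SNE and t-SNE are due to Hinton and Roweis (2002) and Van der Maaten and Hinton (2008). Poincaré embeddings were popularized by Nickel and Kiela (2017). Most guarantees concern well-separated clusters (Shaham and Steinerberger, 2017; Arora et al., 2018; Linderman and Steinerberger, 2019). The theorem of Li and Pimentel-Alarcón (2023) is of this kind. Its upper bound on the cross-entropy is always at least $\log(N(N-1))-5$ for $\beta\ge1$, while the blank picture has cross-entropy $\log(N(N-1))$. It thus certifies a gain of at most five.

Large-sample limits of t-SNE were studied by Auffinger and Fletcher (2023) and Murray and Pickarski (2024). Closest to our work, Calder et al. (2026) derive a continuum energy and show that it has no minimizer when the data dimension exceeds the target dimension, because cutting the data into fine pieces lowers it. Our results quantify how far cutting can lower the actual loss. On the negative side, Li and Mossel (2026) show that optimal t-SNE pictures of certain high-dimensional data collapse. Snoeck et al. (2025) show that most neighborhood graphs cannot be preserved in bounded dimension. We know of no earlier determination of the optimal divergence as a function of the dimension.

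Our proofs adapt several known ideas. The lower bounds use a Harnack inequality in the style of Wang (1997), and the conductance method of Lovász and Simonovits (1993). They also use subsampling as in Goldreich et al. (1998) and Feige and Schechtman (2002), and recursive separators (Lipton and Tarjan, 1980; Miller et al., 1997; Lee, 2017). The layout combines hierarchical random partitions (Bartal, 1996) with correlated sampling (Kleinberg and Tardos, 2002), a device that Kindler et al. (2008) used to build foams of small surface area.

## 4 SETUP AND FORMULATION

Let $m\ge3$ and, without loss of generality, $1\le r\le m/2$. The geodesic distance $d_{\mathbb G}$ is the Euclidean norm of the vector of principal angles. Let $\mathbb U_1,\dots,\mathbb U_N$ be independent draws from the uniform probability measure $\mu$ on $\mathbb G(m,r)$. For a bandwidth $\gamma>0$, put

$$\lambda:=\frac1{\gamma\sqrt m},\qquad k(x,y):=\kappa\,e^{-d_{\mathbb G}(x,y)^2/2\gamma^2},$$

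where $\kappa$ makes $\int k(x,y)\,d\mu(y)=1$. By homogeneity, $\kappa$ does not depend on $x$. The affinities are $P_{ii}=0$ and, for $i\ne j$,

$$P_{ij}:=\frac{k(\mathbb U_i,\mathbb U_j)}{2N^2}\Big(\frac1{D_i}+\frac1{D_j}\Big),\qquad D_i:=\frac1N\sum_{l\ne i}k(\mathbb U_i,\mathbb U_l).$$

A *planar method* consists of a complete Riemannian metric on the plane and a positive nonincreasing kernel $w$. A *picture* consists of points $p_1,\dots,p_N$ in that plane, with distances $t_{ij}$. It defines¹

$$Q_{ij}:=\frac{w(t_{ij})}{\sum_{l\ne l'}w(t_{ll'})}.$$

GrassCaré uses the Poincaré disk with $w(t)=e^{-t^2/\beta}$, where $\beta\in[1,2]$. SNE and t-SNE use the Euclidean plane with $w(t)=e^{-t^2}$ and $w(t)=(1+t^2)^{-1}$, respectively.

Let $I:=\sum_{i\ne j}P_{ij}\log(N(N-1)P_{ij})$ be the divergence of the blank picture. The gain of a picture is

$$\mathcal G:=I-\mathrm{KL}(P\|Q)=\sum_{i\ne j}P_{ij}\log\frac{w(t_{ij})}Z,\qquad Z:=\frac{\sum_{i\ne j}w(t_{ij})}{N(N-1)}.\tag{1}$$

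For a given method, $\mathcal G^*$ is the supremum of the gain over all pictures, and $\mathrm{KL}^*=I-\mathcal G^*$.

Our layout places the data at equally spaced sites along a curve. In the Euclidean plane, site $n\in\mathbb Z$ is $(n,0)$. In $\mathbb D$, it is the point $n+\sqrt{-1}$ of the upper half-plane model, so sites $n$ and $n'$ satisfy $\cosh d_{\mathbb D}=1+(n-n')^2/2$. Let $\Phi_i:=\sqrt{m/2d}\;\Pi_{\mathbb U_i}$, where $\Pi_{\mathbb U}$ is the orthogonal projector onto $\mathbb U$. The formula for projectors in terms of principal angles gives

$$\frac{2\,d_{\mathbb G}(\mathbb U_i,\mathbb U_j)}{\pi\sqrt r}\ \le\ \delta_{ij}:=\|\Phi_i-\Phi_j\|_F\ \le\ \frac{d_{\mathbb G}(\mathbb U_i,\mathbb U_j)}{\lambda\gamma\sqrt d}.\tag{2}$$

For $s>0$, an *$s$-partition* of $[N]$ is drawn as follows. Take a unit-rate Poisson process of triples (location, height, time) in $\mathbb R^{m\times m}\times\mathbb R_+\times\mathbb R_+$. Index $i$ selects the earliest triple lying under the graph of the standard Gaussian density centered at $s\Phi_i$. Indices that select the same triple form a part.

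> **Algorithm 1: Hierarchical layout.**
> **Input:** Subspaces $\mathbb U_1,\dots,\mathbb U_N$. **Parameters:** $s>0$, $b\in\mathbb R$.
> 1. For $\ell=0,1,\dots$, independently draw a $2^{-\ell}s$-partition $\mathcal A_\ell$.
> 2. Let $\mathcal B_\ell$ be the common refinement of $\mathcal A_\ell,\mathcal A_{\ell+1},\dots$. Order $[N]$ so that every part of every $\mathcal B_\ell$ is an interval.
> 3. Put $L=e^{-b}N$. If the $\mathcal B_0$-part of $i$ starts at position $v$, place $p_i$ at site $n_i=\lfloor v/L\rfloor$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute.

¹ This is the normalization of symmetric SNE, and the one used in the proof of Li and Pimentel-Alarcón (2023). We do not treat normalization by rows.

## 5 MAIN THEORETICAL RESULTS AND PROOFS

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose $\lambda\ge C$ and $N/\log N\ge(C\lambda)^d$. Then with probability at least $1-1/N$, we have $I=d\log\lambda+O(d)$, and the following hold.*

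*(a) For t-SNE,*
$$\mathcal G^*=\Theta(\lambda^2)\ \text{ if }\lambda\le d^{1/2},\qquad \mathrm{KL}^*=\tfrac12d\log d+O(d)\ \text{ if }\lambda\ge d^{1/2}.$$
*The same is true for $\mathbb D$ with $w=1/\cosh$, and for the optimum over all planar methods.*

*(b) For GrassCaré,*
$$\mathcal G^*=\Theta(\lambda^{2/3})\ \text{ if }\lambda\le d^{3/2},\qquad \mathrm{KL}^*=\tfrac32d\log d+O(d)\ \text{ if }\lambda\ge d^{3/2}.$$

*(c) If also $N/\log N\ge(C\lambda)^{d+6}$, then SNE has $\mathcal G^*\le2\log\lambda+O(1)$.*

The effective number of neighbors, or perplexity, is $(N-1)e^{-I}$. The condition on $N$ thus asks for a perplexity of at least $C^d\log N$. At small bandwidths, the laws do not depend on the manifold.

**Theorem 2.** *Let $\mathcal M$ be a closed smooth submanifold of a Grassmannian or a Euclidean space, of dimension $d\ge2$. Sample $N$ points uniformly from $\mathcal M$, and form $P$ from their ambient distances. Suppose $\gamma\to0$ and $N\gamma^d/\log N\to\infty$. Then with probability tending to one, $\mathrm{KL}^*=\frac32d\log d+O(d)$ for GrassCaré, and $\mathrm{KL}^*=\frac12d\log d+O(d)$ for t-SNE and for the optimum over all planar methods. The implied constants do not depend on $\mathcal M$.*

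We first show that every fine partition of the sample cuts a definite amount of affinity. We then show that every planar picture yields such a partition. Finally, we analyze Algorithm 1.

### 5.1 Geometry and Sampling

For $b>0$, write

$$\bar b:=\min(b,d),\qquad\psi(b):=\sqrt{\bar b}\,e^{b/d},\qquad b^-:=b-2-\bar b/2.$$

Note that $\psi(b)\ge\sqrt b$. For $b\ge8$ we have $b^-\ge b/4$ and $b^-\ge b-2d$, so $\psi(b^-)\ge c\,\psi(b)$. For a Borel set $B$, let $g_B(x):=\int_Bk(x,y)\,d\mu(y)$, and let $B^t$ be the closed $t$-neighborhood of $B$. The next lemma is proved in the Appendix.

**Lemma 1.** *Suppose $\lambda\ge1$.*

*(i) Balls of radius $\rho\sqrt r$ have measure at most $(C\rho)^d$, and $\log\kappa=d\log\lambda+O(d)$.*

*(ii) If $d_{\mathbb G}(x,x')\le\gamma$, then $g_B(x')\ge g_B(x)^2/e$. If $d_{\mathbb G}(x,x')\le\gamma/2$, then $|g_B(x)-g_B(x')|\le0.27$.*

*(iii) If $E$ is closed, $b\ge1$ and $\mu(E^t)\le e^{-b}$, then $\mu(E)\le\exp\big(-c\,\frac{\psi(b)}\lambda\,\frac t\gamma\big)\,\mu(E^t)$.*

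We use an accuracy $\varepsilon=c_0/d^2$ for parts (a) and (b), and $\varepsilon=c_0/\lambda$ for part (c). Here $c_0$ is a small absolute constant, and the constants in the lemmas do not depend on it. By Lemma 1(i), a large enough constant in Theorem 1 ensures

$$N/\log N\ge C\kappa\varepsilon^{-6}.\tag{3}$$

Define $\chi(s):=\max_i\frac1N\sum_{j=1}^Ne^{-s^2\delta_{ij}^2/8}$.

**Lemma 2.** *With probability at least $1-N^{-2}$, all $|D_i-1|\le\varepsilon$, so that $P_{ij}\le2\kappa/N^2$ and $\sum_jP_{ij}\le2/N$. On the same event, for absolute constants $C_1$ and $c_1\le1$,*

$$\chi(s)\le(C_1\sqrt d/s)^d\ \text{ for }s\le\lambda\sqrt d,\qquad\chi(s)\le2e^{-c_1s^2}\ \text{ for }s\le\sqrt d,\tag{4}$$

$$\sum_{i,j}P_{ij}\delta_{ij}\le C/\lambda,\qquad I=d\log\lambda+O(d).\tag{5}$$

*Proof.* Given $\mathbb U_i$, the terms of $ND_i$ are independent, lie in $[0,\kappa]$ and have mean one. Chernoff's bound and (3) give the first claim.

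Apply Chernoff's bound also to the number of $j$ with $\delta_{ij}\le2^\ell/\lambda$, for each $i$ and each $\ell\ge0$ with $2^\ell\le\lambda$. By (2), Lemma 1(i) and $N\lambda^{-d}\ge C\log N$, we obtain

$$\#\{j:\delta_{ij}\le\rho\}\le N\big(C\max(\rho,1/\lambda)\big)^d\quad\text{for all }i\text{ and }\rho.$$

Average this over a random radius with $\Pr(\rho\ge t)=e^{-s^2t^2/8}$, which satisfies $\mathbb E\rho^d\le(2\sqrt d/s)^d$. This gives the first bound in (4). Taking instead a small constant radius gives $\chi(s)\le e^{-d}+e^{-c_1s^2}$, and hence the second bound.

By (2) and (4),
$$\sum P_{ij}\,e^{d_{\mathbb G}(\mathbb U_i,\mathbb U_j)^2/4\gamma^2}\le2\kappa\,\chi(\lambda\sqrt d)\le C^d.$$
Jensen's inequality yields $\sum P_{ij}\,d_{\mathbb G}(\mathbb U_i,\mathbb U_j)^2\le C\gamma^2d$. Both parts of (5) follow, using (2) and
$$\log(N(N-1)P_{ij})=\log\kappa-d_{\mathbb G}(\mathbb U_i,\mathbb U_j)^2/2\gamma^2+O(1).\qquad\square$$

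### 5.2 Small Cells Lose Their Neighbors

Let $S(b)$ be the supremum of $\int\max_Bg_B\,d\mu$ over finite families of disjoint Borel sets $B$, each of measure at most $e^{-b}$.

**Lemma 3.** *For $b\ge8$,*
$$S(b)\le1-c\min\big(1,\psi(b)/\lambda\big),\qquad S(b)\le Ce^{-c\psi(b)/\lambda}+e^{-\bar b/4}.$$

*Proof.* Fix a family and put $h=\psi(b)/\lambda$. We have $\sum_Bg_B\le1$ and $\int g_B\,d\mu=\mu(B)$.

Let $E_B=\{g_B\ge5/6\}$. By Lemma 1(ii), $g_B\ge0.55$ on $E_B^{\gamma/2}$. These neighborhoods are therefore disjoint, and each has measure at most $2e^{-b}\le e^{-b^-}$. Lemma 1(iii) gives $\sum_B\mu(E_B)\le e^{-ch}$. Outside the sets $E_B$ we have $\max_Bg_B\le5/6$. So the integral is at most $1-(1-e^{-ch})/6$, which proves the first bound.

Now let $E_B=\{g_B\ge\eta\}$, where $\eta\ge e^{-\bar b/4}$. Then $g_B\ge\eta^2/e$ on $E_B^\gamma$, so $\mu(E_B^\gamma)\le e\mu(B)/\eta^2\le e^{-b^-}$. By Lemma 1(iii), the integral is at most
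$$\eta+\sum_B\mu(E_B)\le\eta+e^{1-ch}/\eta^2.$$
Take $\eta=\max(e^{-ch/3},e^{-\bar b/4})$. $\square$

A partition of the sample need not come from a partition of the manifold, so this estimate must be transferred. For $0\le b\le\log N$, let $R(b)$ be the maximum of the *retained affinity* $\sum_A\sum_{i,j\in A}P_{ij}$ over partitions of $[N]$ into parts $A$ of size at most $e^{-b}N$.

**Lemma 4.** *On the event of Lemma 2, and outside a further event of probability $N^{-2}$, every $b\in[32,\log N]$ satisfies*

$$R(b)\le1-c\min\big(1,\psi(b)/\lambda\big)+C\varepsilon,\tag{6}$$

$$R(b)\le Ce^{-c\psi(b)/\lambda}+Ce^{-c\bar b}+C\varepsilon.\tag{7}$$

*Proof.* Let $\mu_N$ be the empirical measure, and let $n=\lceil\kappa\varepsilon^{-4}\rceil$. A *sketch* consists of indices $j_1,\dots,j_n\in[N]$, a partition of $[n]$ into classes, and a power of two $u\in[\varepsilon,1/2]$. There are at most $N^{2n+1}$ sketches. For each class $a$ of a sketch, define

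$$\tilde f_a(x):=\frac1n\sum_{l\in a}k(x,\mathbb U_{j_l}),\qquad M:=\min\big(1,\max_a\tilde f_a\big).$$

Let $B_a$ be the set where $M\ge u$ and $a$ is the first class that maximizes $\tilde f_a$. Let $G:=\max_ag_{B_a}$. The functions $M$ and $G$ take values in $[0,1]$ and depend on at most $n\le\varepsilon N$ sample points. Condition on those points and apply Hoeffding's inequality to the others. Except with probability $2e^{-2\varepsilon^2N}$,

$$\mu_N(M)\le\mu(M)+2\varepsilon,\qquad\mu_N(G)\le\mu(G)+2\varepsilon.\tag{8}$$

By (3), these bounds hold for all sketches at once with probability at least $1-N^{-2}$.

Now fix the sample, a value of $u$, and a partition attaining $R(b)$. Write $A(i)$ for the part containing $i$. Put
$$f_A(x):=\frac1N\sum_{j\in A}k(x,\mathbb U_j),\qquad f:=\sum_Af_A.$$
Then $\mu(f)=1$ and $f(\mathbb U_i)\le1+2\varepsilon$.

Draw $j_1,\dots,j_n$ independently and uniformly, and classify them by the part $A$ that contains them. For parts that are not hit, set $\tilde f_A=0$ and $B_A=\emptyset$. Each $\tilde f_A(x)$ has mean $f_A(x)$, and their variances sum to at most $\kappa f(x)/n$. So $\Delta:=\max_A|\tilde f_A-f_A|$ satisfies $\mathbb E\Delta(x)\le\varepsilon^2\sqrt{f(x)}$. Fix a draw with $\mu(\Delta)+\mu_N(\Delta)\le3\varepsilon^2$.

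We make three comparisons. First, $f_{A(i)}\le M+\Delta+2\varepsilon$ at the point $\mathbb U_i$. By (8),

$$R(b)\le\frac1{(1-\varepsilon)N}\sum_if_{A(i)}(\mathbb U_i)\le\mu(M)+C\varepsilon.$$

Second, $(M-u)/(1-u)\le M\,\mathbf 1_{\{M\ge u\}}$. Integrating and using (8) again,

$$\frac{\mu(M)-u}{1-u}\le\sum_A\int_{B_A}f_A\,d\mu+\mu(\Delta)=\frac1N\sum_jg_{B_{A(j)}}(\mathbb U_j)+\mu(\Delta)\le\mu(G)+C\varepsilon.$$

Third, remove the set $\{\Delta>u/2\}$ from every $B_A$. This set has measure at most $6\varepsilon$, so $\mu(G)$ falls by at most $6\varepsilon$. On what remains of $B_A$ we have $f_A\ge u/2$, so the remainder has measure at most $2e^{-b}/u$. Altogether,

$$R(b)\le u+(1-u)\,S\big(b-\log(2/u)\big)+C\varepsilon.$$

For (6), take $u=1/2$. For (7), take the least power of two that is at least $\max(\varepsilon,e^{-\bar b/2})$. In both cases $b-\log(2/u)\ge b^-\ge8$, and Lemma 3 applies. $\square$

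From now on we work on the events of Lemmas 2 and 4.

### 5.3 Limits of All Planar Methods

A *string graph* is the intersection graph of finitely many path-connected sets in the plane. In any planar method, the graph $\{ij:t_{ij}\le t\}$ is a string graph, represented by the closed balls of radius $t/2$. We use the following theorem of Lee (2017): *a string graph with $v\ge2$ vertices and $J$ edges has a set of at most $C\sqrt J$ vertices whose removal leaves components with at most $2v/3$ vertices each.*

For a graph $H$, write $P(H)$ for the sum of $P_{ij}$ over ordered adjacent pairs.

**Lemma 5.** *Let $H$ be a string graph on a subset of $[N]$, with at most $\theta N^2$ edges. For $0\le b\le\log N$,*
$$P(H)\le R(b)+C\sqrt{\theta e^b}.$$

*Proof.* Remove separators recursively until all components have at most $L=e^{-b}N$ vertices. Among the pieces that get split, those with size in $(L(3/2)^\ell,L(3/2)^{\ell+1}]$ are disjoint, so there are at most $e^b(2/3)^\ell$ of them. By Cauchy-Schwarz, their separators contain at most $CN\sqrt{\theta e^b(2/3)^\ell}$ vertices in total. Summing over $\ell\ge0$, at most $CN\sqrt{\theta e^b}$ vertices are removed.

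Each removed vertex carries affinity at most $4/N$. All other edges lie within the final components. Together with singletons, these components form a partition allowed in $R(b)$. $\square$

*Proof of the upper bounds on the gain in Theorem 1(a).* Fix any planar method and picture. Let $F(t)$ be the fraction of pairs $i\ne j$ with $t_{ij}\le t$. Since $w$ is nonincreasing,

$$Z\ge F(t)\,w(t)\quad\text{for every }t.\tag{9}$$

Let $H_b$ be the graph of pairs with $F(t_{ij})\le e^{-b}$. It is a string graph with at most $e^{-b}N^2$ ordered adjacent pairs. By (1) and (9),

$$\mathcal G\le\sum P_{ij}\log\frac1{F(t_{ij})}=\int_0^\infty P(H_b)\,db.$$

Since $P(H_b)\le2\kappa e^{-b}$, the range $b\ge\log\kappa$ contributes at most 2. For $128\le b\le\log\kappa$, Lemma 5 at level $b^-$ and (7) give

$$P(H_b)\le Ce^{-c\psi(b)/\lambda}+Ce^{-c\bar b}+C\varepsilon.$$

The last two terms have integral $O(1)$ over any interval of length $O(d^2)$.

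If $\lambda\le\sqrt d$, then $\log\kappa=O(d^2)$, and so
$$\mathcal G\le C+C\int_0^\infty e^{-c\sqrt b/\lambda}\,db\le C\lambda^2.$$

If $\lambda\ge\sqrt d$, put $b_*=d\log(\lambda/\sqrt d)+d$. Then $\log\kappa-b_*\le Cd^2$, and $\psi(b_*+y)/\lambda\ge e^{y/d}$ for $y\ge0$. Hence
$$\mathcal G\le b_*+C+C\int_0^\infty\exp(-ce^{y/d})\,dy\le b_*+Cd.$$
By (5), the divergence is at least $\frac12d\log d-Cd$. $\square$

### 5.4 Limits of the Gaussian Kernel

*Proof of the upper bounds on the gain in Theorem 1(b).* Fix a picture in $\mathbb D$. Let $\tau$ be the least $t\ge1$ with $F(t)\ge1/N$. Write $F(\tau)=e^{-b}$, so that $0\le b\le\log N$. We claim that

$$\mathcal G\le b+1-\frac12\sum P_{ij}\,(t_{ij}-\tau)_+^2.\tag{10}$$

By (9), $\log(w(t_{ij})/Z)\le b-(t_{ij}^2-\tau^2)/\beta$. This handles the pairs with $t_{ij}\ge\tau$, and it handles all pairs if $\tau=1$. If $\tau>1$, at most $N$ ordered pairs have $t_{ij}<\tau$. Each has $w(t_{ij})/Z\le N^2$, so together they contribute at most $4\kappa\log N/N\le1$ to (1). This proves (10).

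Next we show that, for $0\le\rho\le b/4$,

$$\sum_{t_{ij}>\tau+\rho}P_{ij}\ \ge\ 1-R(b-4\rho)-Ce^{-\rho}.\tag{11}$$

Discard every index that has more than $e^{\rho-b}N$ others within distance $\tau$. By Markov's inequality, at most $e^{-\rho}N$ indices are discarded, and they carry affinity at most $4e^{-\rho}$. Any ball of radius $\tau/2$ contains at most $2e^{\rho-b}N$ remaining points.

A hyperbolic ball of radius $(\tau+\rho)/2$ is covered by $Ce^\rho$ balls of radius $\tau/2$. For their centers, take a maximal $\frac14$-separated subset of the concentric ball of radius $\rho/2+1/4$. Consequently, the balls of radius $(\tau+\rho)/2$ around the remaining points cover no location more than $\omega:=Ce^{2\rho-b}N$ times.

In the Poincaré model these balls are Euclidean disks. A disk of Euclidean radius $a$ meets at most $9\omega$ disks that are at least as large. Indeed, each of those contains a disk of radius $a$ lying in the concentric disk of radius $3a$, and we can compare areas. The intersection graph therefore has at most $9\omega N$ edges. Lemma 5 at level $b-4\rho$ gives (11).

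Let $A$ be a large absolute constant.

*Case $\lambda\le d^{3/2}$.* Suppose $b\ge A\lambda^{2/3}$, and take $\rho=b/8$. We have $\varepsilon\le c_0/\lambda$ and $e^{-\rho}\le CA^{-3/2}/\lambda$. By (6), the right side of (11) is then at least $c\min(1,\sqrt b/\lambda)$. So the term subtracted in (10) is at least
$$c\,b\,\min(b,\ b^{3/2}/\lambda)\ge b.$$
Thus $\mathcal G\le A\lambda^{2/3}+1$ for every value of $b$.

*Case $\lambda\ge d^{3/2}$.* Put $b_*=d\log(\lambda/d^{3/2})\ge0$. Suppose $b=b_*+y$ with $y\ge Ad$, and take $\rho=y/8$. Then $\psi(b-4\rho)/\lambda\ge1/d$, so the right side of (11) is at least $c/d$. The term subtracted in (10) is at least $cy^2/d\ge y$. Thus $\mathcal G\le b_*+Ad+1$ for every value of $b$. By (5), the divergence is at least $\frac32d\log d-Cd$. $\square$

*Proof of Theorem 1(c).* Here $\varepsilon=c_0/\lambda$, so (6) gives $R(32)\le1-c/\lambda$. Let $W=\sum P_{ij}t_{ij}^2$. A randomly shifted square grid of side $a$ cuts affinity at most $\sqrt{2W}/a$ in expectation. For $a=C\lambda\sqrt{1+W}$, some shift therefore retains more than $R(32)$. One of its squares must then contain more than $e^{-32}N$ points.

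Divide that square into $O(\lambda^2)$ squares of squared diameter at most $(1+W)/2$. By Cauchy-Schwarz, at least $cN^2/\lambda^2-N$ ordered pairs of distinct indices share a small square. Hence $Z\ge c\lambda^{-2}e^{-W/2}$, and $\mathcal G=-\log Z-W\le2\log\lambda+C$. $\square$

### 5.5 Attaining the Bounds

*Proof of the lower bounds on the gain in Theorem 1(a) and (b).* Put $q=2$ for GrassCaré, and $q=1$ for t-SNE and for $1/\cosh$ on $\mathbb D$. Let $w_n$ be the kernel value between sites that are $n$ apart. In all three cases,
$$\sum_{n\in\mathbb Z}w_n\le C,\qquad-\log w_n\le C\log^q(1+|n|).$$

Let $v$ be the total variation distance between the Gaussians centered at $s\Phi_i$ and $s\Phi_j$. An $s$-partition keeps $i$ and $j$ together with probability $(1-v)/(1+v)$, the ratio of the volumes under the minimum and the maximum of the two densities. Since $v\le s\delta_{ij}/2$ and $1-v\le e^{-s^2\delta_{ij}^2/8}$,

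$$\Pr(\text{separated})\le s\delta_{ij},\qquad\Pr(\text{together})\le e^{-s^2\delta_{ij}^2/8}.\tag{12}$$

In particular, almost surely only finitely many partitions in Algorithm 1 have more than one part.

Let $N_n$ be the number of points at site $n$. It is at most $L$ plus the size of the last $\mathcal B_0$-part placed there. Hence $\sum_nN_n^2\le2NL+\sum_{B\in\mathcal B_0}|B|^2$. By Cauchy-Schwarz, $\sum_{n,n'}w_{n-n'}N_nN_{n'}\le C\sum_nN_n^2$. With (12), this gives
$$\mathbb EZ\le C\big(e^{-b}+\chi(s)\big).$$

Suppose $n_i\ne n_j$, and let $\ell$ be the largest index for which $\mathcal A_\ell$ separates $i$ and $j$. They share a part of $\mathcal B_{\ell+1}$. So $|n_i-n_j|\le1+a_{\ell+1}(i)/L$, where $a_{\ell+1}(i)$ is the size of the $\mathcal A_{\ell+1}$-part of $i$.

For each fixed $\ell$, the size $a_{\ell+1}(i)$ is independent of $\mathcal A_\ell$ and has mean at most $N\chi(2^{-\ell-1}s)$. The function $\log^q(e+x)$ is concave for $x\ge0$. Summing over $\ell$ and using (1), (5), (12) and Jensen's inequality, we get

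$$\mathbb E\,\mathcal G\ \ge\ -\log\big(e^{-b}+\chi(s)\big)-C-\frac{Cs}\lambda\sum_{\ell\ge0}2^{-\ell}\log^q\!\big(e+e^b\chi(2^{-\ell-1}s)\big).\tag{13}$$

*Case $\lambda\le d^{q-1/2}$.* Take $s=c_2\lambda^{1/(2q-1)}\le\sqrt d$ and $b=c_1s^2$, where $c_2$ is a small constant. Then $\chi(s)\le2e^{-b}$ by (4), and $b\ge2$ because $\lambda$ is large. Using $\chi\le1$, the last term of (13) is at most $Csb^q/\lambda\le Cc_2b\le b/2$. Hence
$$\mathcal G^*\ge b/2-C\ge c\lambda^{2/(2q-1)}.$$

*Case $\lambda\ge d^{q-1/2}$.* Take $s=\lambda d^{1-q}$ and $e^{-b}=(C_1\sqrt d/s)^d$. By (4), $e^b\chi(2^{-\ell}s)\le2^{\ell d}$ for all $\ell\ge0$. The last term of (13) is at most $Csd^q/\lambda=Cd$. Hence
$$\mathcal G^*\ge d\log\lambda-\big(q-\tfrac12\big)d\log d-Cd.$$
By (5), $\mathrm{KL}^*\le(q-\frac12)d\log d+Cd$. This completes the proof of Theorem 1. $\square$

## 6 CONCLUSIONS AND LIMITATIONS

Displaying the small neighborhoods of a $d$-dimensional manifold in the plane costs $\frac12d\log d+O(d)$ in KL-divergence, and t-SNE attains this cost. The Poincaré disk makes the cost of the Gaussian kernel bounded, at three times the optimum to leading order.

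Our results assume uniform sampling, a common bandwidth, and a perplexity of at least $C^d\log N$. They concern global optima, and do not say what gradient descent finds. We have not determined the $O(d)$ terms, so the factor of three is a statement about large $d$. Finally, the results compare KL-divergences. They do not conflict with the experiments of Li and Pimentel-Alarcón (2023), which measure a distance-based error on clustered data.

## APPENDIX

**Proof of Lemma 1.** The Grassmannian is homogeneous, has nonnegative sectional curvature, and has Ricci curvature $m-2$.

(i) For $0<\rho\le1$, the number of balls of radius $\rho\sqrt r$ needed to cover $\mathbb G(m,r)$, in the Frobenius metric on projectors, lies between $(c/\rho)^d$ and $(C/\rho)^d$ (Szarek, 1982; Pajor, 1998). That metric is within constant factors of $d_{\mathbb G}$. By homogeneity, geodesic balls of radius $\rho\sqrt r$ have measure between $(c\rho)^d$ and $(C\rho)^d$. The upper bound is trivial for $\rho>1$.

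Note that $\gamma\sqrt{d/r}$ lies between $1/(\sqrt2\lambda)$ and $1/\lambda$. Restricting the integral that defines $1/\kappa$ to the ball of radius $\gamma\sqrt d$ gives $1/\kappa\ge(c/\lambda)^d$. Also, $1/\kappa$ is the expected measure of a ball whose random radius has tail $e^{-t^2/2\gamma^2}$. That radius has $d$-th moment at most $(\gamma\sqrt d)^d$, so $1/\kappa\le(C/\lambda)^d$.

(ii) Let $t=d_{\mathbb G}(x,x')$. Continue a shortest geodesic from $x'$ through $x$ for a further length $t$, to a point $x''$. In nonnegative curvature, $\sigma\mapsto d_{\mathbb G}(\xi(\sigma),y)^2-\sigma^2$ is concave along every unit-speed geodesic $\xi$. Therefore
$$k(x,y)^2\le e^{t^2/\gamma^2}\,k(x',y)\,k(x'',y),\qquad\text{so}\qquad\int\frac{k(x,y)^2}{k(x',y)}\,d\mu(y)\le e^{t^2/\gamma^2}.$$
By Cauchy-Schwarz, $g_B(x)^2\le e^{t^2/\gamma^2}g_B(x')$ and $|g_B(x)-g_B(x')|\le\frac12(e^{t^2/\gamma^2}-1)^{1/2}$. Both claims follow.

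(iii) Recall that $\sqrt m=1/(\lambda\gamma)$. It suffices to show that a closed set of measure $v\le e^{-b}$ has outer Minkowski boundary measure at least $c\sqrt m\,\psi(b)\,v$, and then to integrate over neighborhoods.

Bakry and Ledoux (1996) bound the boundary measure from below by $\sqrt{m-2}$ times the Gaussian isoperimetric profile. That profile is at least $cv\sqrt{\log(1/v)}$ for $v\le1/2$. This settles the case $b\le3d$.

For $b\ge3d$, use the Lévy-Gromov inequality (Gromov, 1999). It says that the boundary measure is at least that of a cap of normalized measure $v$ on the $d$-sphere of radius $a=\sqrt{(d-1)/(m-2)}$. Let $\varphi\le\pi/2$ be the angle of this cap. We have
$$\frac{\sin^d\varphi}d\le\int_0^\varphi\sin^{d-1}\sigma\,d\sigma\le\frac{\sin^d\varphi}{d\cos\varphi}.$$
The left inequality gives $\sin\varphi\le(\pi dv)^{1/d}\le3e^{-b/d}\le1/2$. The right inequality shows that the ratio of boundary measure to measure is at least $(d/a)\cot\varphi\ge c\sqrt{md}\,e^{b/d}$. $\square$

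**Proof of Theorem 2.** Let $V$ be the volume of $\mathcal M$ and $\mu$ its normalized volume measure. Put $\lambda=V^{1/d}/\gamma$ and $\kappa=(\lambda/\sqrt{2\pi})^d$, and define $k$ using ambient distances. For large $N$, the hypotheses of Theorem 1 on $\lambda$ and $N$ hold, and $\lambda\ge d^{3/2}$. So only the cases above the thresholds are needed. Their proofs use the Grassmannian in three ways, which we replace as follows. Throughout, $d$ and $\varepsilon$ are fixed, and neighborhoods are intrinsic.

*The kernel.* Use normal coordinates at $x$, rescaled by $1/\gamma$. Let $x'$ be at intrinsic distance $t\le\gamma$ from $x$. By compactness, the measures $k(x,\cdot)\mu$ and $k(x',\cdot)\mu$ are uniformly within $o(1)$, in total variation, of standard Gaussians whose means are $t/\gamma$ apart. Such Gaussians satisfy the integral bound in the proof of Lemma 1(ii) with equality.

Hence $\int k(x,y)\,d\mu(y)=1+o(1)$, and Lemma 1(ii) holds up to an additive $o(1)$, uniformly in $B$. The thresholds $5/6$ and $\eta\ge e^{-d/4}$ in Lemma 3 stay bounded away from zero. These errors therefore only change absolute constants, or add terms that are eventually smaller than $\varepsilon$.

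*Isoperimetry.* Lemma 1(iii) is used only for $b\ge d\log\lambda-Cd^2$, that is, for sets whose volume tends to zero. On a closed manifold, sets of sufficiently small volume satisfy the Euclidean isoperimetric inequality with half of its sharp constant (Bérard and Meyer, 1982). For volume at most $e^{-b}V$, the ratio of boundary measure to measure is thus at least
$$c\sqrt d\,e^{b/d}\,V^{-1/d}\ge c\,\psi(b)/(\lambda\gamma).$$
This gives Lemma 1(iii) in the required range.

*Balls.* Let $\Phi$ be $\Pi_{\mathbb U}/\sqrt2$ in the Grassmannian case, or the inclusion map in the Euclidean case, divided by $\lambda\gamma\sqrt d=V^{1/d}\sqrt d$. The upper bound in (2) holds. Before this division, the map is a Riemannian isometric embedding. So there is $\rho_0>0$, depending on $\mathcal M$, such that $\delta$-balls of radius $\rho\le\rho_0$ have measure at most $(C\rho)^d$, with $C$ absolute.

The proof of Lemma 2 now gives $\chi(s)\le(C\sqrt d/s)^d+e^{-cs^2\rho_0^2}$ for $s\le\lambda\sqrt d$. Hence the first bound in (4) holds for $s_0\le s\le\lambda\sqrt d$, where $s_0$ depends only on $\mathcal M$, and (5) follows as before. In (13), bound $\chi$ by one in the terms with $2^{-\ell-1}s<s_0$. Those terms contribute at most $Cs_0(b+2)^2/\lambda$, which tends to zero because $b=O(d\log\lambda)$.

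All other steps in the proofs of Theorem 1(a) and (b) are unchanged. $\square$
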